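# Weakly-correlated synapses are the optimal route to dimension reduction in deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory indicates that weak synaptic correlations lower the dimensionality of hidden representations. It does not say whether a network needs them, or how weak they can be. We answer both questions for bias-free tanh networks of width $N$ and any fixed depth $d$, by optimizing over all joint distributions of the weights. We compute, with its exact constant, the least relative entropy from independent synapses at which a prescribed dimensionality can be reached. Reduction by a fixed fraction costs order $N^{1+1/(2d)}$, whereas expansion costs at least order $N^{1+1/d}$. Almost every network that achieves the reduction carries one dominant pattern of weak correlations per layer. These patterns have strength $N^{-1+1/(2d)}$ and are aligned across layers. For continuous synapses, one Hebbian update attains the optimum. Binary synapses obey the same law with one exception: a single layer above a critical gain forms a small, strongly correlated assembly instead.

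*Introduction.*—Trained deep networks compress their representations in the last layers [3]. Huang studied dimension reduction in random networks through the participation ratio of the activity covariance [2]. Zhou and Huang then added a uniform correlation between receptive fields (RFs), drawn independently in each layer [1]. Their mean-field equations are self-consistent when the correlation coefficient is of order $N^{-1/2}$, and at this scale the correlation lowers the dimensionality further.

That calculation treats one prescribed ensemble, while plasticity could produce many others. It could duplicate neurons, reshape the bulk spectrum of the weights, or coordinate different layers. We therefore ask the converse question: among all networks that reduce the dimensionality, what do the synapses of a typical one look like? Equivalently, which ensemble achieves the reduction with the least information stored in its weights?

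Rigorous results on deep feature covariances and their outliers describe typical random weights or a prescribed spike [4–6]. Functional large deviations for deep Gaussian networks keep the input dimension fixed [7]. Rubin, Davidovich and Ringel compare the costs of distributed and specialized feature learning by heuristic scaling arguments [8]. The closest theorems concern a single random matrix without a nonlinearity. Augeri obtained the large deviations of traces of powers of Wigner matrices [9]. Guionnet and Husson showed that binary and Gaussian entries give the same large deviations for the top eigenvalue of Wigner and Wishart matrices [10].

Here we solve the converse problem for nonlinear networks at every fixed depth and every gain. No Gaussian closure or small-gain expansion is assumed. Such approximations cannot be taken for granted in rare networks, and we identify exactly when linearization gives the wrong answer.

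*Model.*—The input $h^0=x\in\mathbb R^N$ is Gaussian with mean zero and covariance $\Lambda$. The hidden layers are $h^l=\phi(W^lh^{l-1})$ for $l=1,\dots,d$, with $\phi=\tanh$. Under the reference ensemble $\mathbb P$, the entries of the $N\times N$ matrices $W^l$ are independent and of one of two types.

- **Continuous weights** follow $\mathcal N(0,g^2/N)$. We assume $\operatorname{tr}\Lambda/N\to K_0>0$ and $\|\Lambda\|\to\lambda<\infty$, where $\|\cdot\|$ is the operator norm. This includes the Wishart inputs of [1].
- **Binary weights** are uniform on $\pm g/\sqrt N$. Here we take white inputs, so $K_0=\lambda=1$.

We set the biases to zero to isolate the role of synapses, since adjustable biases can lower the dimensionality simply by saturating neurons.

Let $\langle\cdot\rangle$ denote the input average at fixed weights. The activity has mean zero, and its covariance and dimensionality are

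$$C^l=\langle h^l(h^l)^{\rm T}\rangle,\qquad D^l=\frac{(\operatorname{tr}C^l)^2}{\operatorname{tr}[(C^l)^2]},\tag{1}$$

with $D^l=1$ if $C^l=0$. For a standard normal $Z$, define

$$\Delta_l=g^2K_{l-1},\quad K_l=\mathbb E\,\phi^2(\sqrt{\Delta_l}Z),\quad \kappa_l=\mathbb E\,\phi'(\sqrt{\Delta_l}Z)=1-K_l,\quad \chi_l=\lambda\prod_{j\le l}g^2\kappa_j^2 .\tag{2}$$

Let $D_*$ be a median of $D^d$ under $\mathbb P$. It is of order $N$, and its value will not be needed. A *target* is a sequence $D\to\infty$ with $\limsup D/D_*<1$. To a target we associate

$$B=\left(\frac{NK_d}{\chi_d}\sqrt{\frac1D-\frac1{D_*}}\right)^{1/d}.\tag{3}$$

Finally, put $\gamma=1$, except for binary weights with $d=1$, where

$$\gamma=\sup_{0<m\le1}\frac{\xi(m^2)}{2\chi_1I(m)},\qquad I(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m).\tag{4}$$

Here $\xi(\rho)=\mathbb E\,\phi(gZ_1)\phi(gZ_2)$ for standard normals with correlation $\rho$. All limits are $N\to\infty$ at fixed $d$ and $g>0$.

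*Results and Discussion.*—We first give the cost of dimension reduction. All proofs are in the Supplemental Material.

**Theorem 1.** *For every target,*

$$-\ln\mathbb P(D^d\le D)=(1+o(1))\,\frac{dNB}{2\gamma}.\tag{5}$$

*The right side is also the least relative entropy $\mathrm{KL}(\mathbb Q\|\mathbb P)$ of weight ensembles with $\mathbb Q(D^d\le D)\to1$. For a single binary layer, there is $g_c\in(0,\infty)$ such that $\gamma=1$ for $g\le g_c$ and $\gamma>1$ for $g>g_c$.*

No independence between synapses, neurons or layers is required of $\mathbb Q$, so the bound applies to the outcome of any learning rule. For $D=\theta D_*$ with fixed $\theta<1$, the cost is of order $N^{1+1/(2d)}$. The Gaussian ensemble of [1] has relative entropy of order $N^{3/2}$ at every depth. It therefore has the optimal order for one layer only.

The second theorem describes the networks that achieve the reduction.

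**Theorem 2.** *Condition $\mathbb P$ on $D^d\le D$. The following hold with probability tending to one.*

*(i) Exclude the case of a single binary layer with $g\ge g_c$. There are unit vectors $u^0,\dots,u^d$ such that, for $1\le l\le d$,*

$$\big\|W^l-g\sqrt B\,u^l(u^{l-1})^{\rm T}\big\|=o(\sqrt B),\qquad \big\|C^l-\chi_lB^l\,u^l(u^l)^{\rm T}\big\|=o(B^l).\tag{6}$$

*Moreover, $B\max_i(u^l_i)^2\to0$ for $l\ge1$, and $(u^0)^{\rm T}\Lambda u^0\to\lambda$.*

*(ii) For a single binary layer with $g>g_c$, let $R=W^1(W^1)^{\rm T}/g^2$. Some neuron $i$ has at least $cB$ partners $j$ with $|R_{ij}|\ge c$, where $c>0$ depends only on $g$.*

In case (i), the inter-RF overlap matrix $W^l(W^l)^{\rm T}/g^2$ equals $Bu^l(u^l)^{\rm T}$ up to $o(B)$ in operator norm. Every entry of this coherent part tends to zero, and its root mean square entry is $B/N$. For reduction by a fixed fraction, the correlation strength is thus

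$$B/N\asymp N^{-1+1/(2d)}.\tag{7}$$

At $d=1$, this derives the rank-one form and the $N^{-1/2}$ scale of [1] from dimension reduction alone. In deeper networks much weaker correlations suffice, because each layer reads the pattern that the preceding layer writes. Balanced, aligned modes are familiar from deep linear networks [11]. Here they are selected by entropy.

Case (ii) has no counterpart in the linear theory [10]. At high gain, making a binary RF a copy of a fixed pattern costs $N\ln2$ and contributes one unit of coherent variance. Weak correlations cost $N\pi/4$ per unit, which is more. Depth removes this advantage, since a second binary layer can read a small assembly only by strongly biasing the few synapses that leave it. The margin is narrow: in the extreme case it is the inequality $\cosh\sqrt{\pi/2}<2$.

A local learning rule reaches the optimum. Draw continuous weights $G^l$ from $\mathbb P$. Present one input $\sigma^0$, a leading eigenvector of $\Lambda$ of length $\sqrt N$, and record the signs $\sigma^l$ of the hidden activities. Then set

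$$W^l_{ij}=G^l_{ij}+(1+\epsilon)\frac{g\sqrt B}{N}\,\sigma^l_i\sigma^{l-1}_j .\tag{8}$$

**Theorem 3.** *For each $\epsilon>0$, the network (8) has $D^d\le D$ with probability tending to one. Its law $\mathbb Q$ satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P)\le[(1+\epsilon)^2+o(1)]\,dNB/2$.*

Raising the dimensionality above its typical value is much more expensive.

**Theorem 4.** *For each $\epsilon>0$ there is $c>0$ such that $\mathbb P(D^d\ge(1+\epsilon)D_*)\le\exp(-cN^{1+1/d})$ for large $N$.*

These results also limit learning from data, through the comparison of prior and posterior used in [8]. Consider a posterior proportional to $e^{-\mathcal L}\mathbb P$, where the loss $\mathcal L\ge0$ on $n$ examples has prior mean at most $c_0n$. By Jensen's inequality, its density is at most $e^{c_0n}$. Hence, whatever the data, it cannot change $D^d$ by a fixed fraction while $n=o(N^{1+1/(2d)})$. This includes the entire proportional regime $n\asymp N$. While $n=o(N^{1+1/d})$, any such change must be a reduction.

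*Summary.*—Apart from a single binary layer at high gain, weak synaptic correlation is the mechanism used by almost every network that reduces its dimensionality. Its scale depends on depth, and its cost is given by Eq. (5). We have not determined the cost for bounded targets, for growing depth, or for binary weights with correlated inputs. We also do not claim that the exponent in Theorem 4 is sharp.

# Supplemental Material

## I. Rare networks in the large-$N$ limit

### A. Notation and concentration inequalities

In Secs. I and II, $B$ is any sequence with $c\sqrt N\le B^d=o(N)$. Every target gives such a sequence, since $D_*\le N$. Put

$$k=\lceil\ln N\rceil,\qquad T_l=\chi_lB^l,\qquad A^l=W^l/(g\sqrt B).$$

Every fixed power of $k$ is $o(B)$. An event is *negligible* if its probability is $O(e^{-dNB})$. The projection onto a set $\mathcal S$ of coordinates is written $1_{\mathcal S}$.

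Write $x=\Lambda^{1/2}\omega$ with $\omega$ standard Gaussian. We identify a square-integrable vector $a(\omega)\in\mathbb R^N$ with the operator $F\mapsto\langle aF\rangle$ from $L^2$ to $\mathbb R^N$. Its singular values $s_1\ge s_2\ge\cdots$ are the square roots of the eigenvalues of $\langle aa^{\rm T}\rangle$. For operators and matrices, let

$$\|a\|=s_1,\qquad\|a\|_p^p=\sum_js_j^p,\qquad\|a\|_{(k)}^2=\sum_{j\le k}s_j^2 .$$

Thus $\|a\|_2^2=\langle|a|^2\rangle$. The norm $\|Wa\|_2$ is bounded by both $\|W\|\|a\|_2$ and $\|W\|_2\|a\|$. It is also bounded by $\|W\|_{(k)}\|a\|$ when $a$ has rank at most $k$.

We use the following standard facts [12,13].

**(C1)** An $L$-Lipschitz function of $\omega$ is sub-Gaussian about its mean, with variance proxy $L^2$. In particular, an odd $L$-Lipschitz vector $a$ has $\|a\|\le L$.

**(C2)** The convex set $\{\|W^l\|\le3g\}$ has probability tending to one. The Frobenius distance to it exceeds $t$ with probability at most $Ce^{-cNt^2}$. For binary weights this is Talagrand's convex concentration inequality.

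**(C3)** Suppose a set of configurations of $n$ weights has probability at least $1/4$. The squared Euclidean distance to it exceeds $\eta n/N$ with probability at most $Ce^{-c(\eta)n}$. This is Gaussian or Hamming concentration.

**(C4)** For every event $\mathcal B$, we have $\mathbb Q(\mathcal B)\ln[1/\mathbb P(\mathcal B)]\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$.

We also need, for each fixed $\eta\in(0,1)$,

$$\mathbb E\exp\big[(1-\eta)NB\|A^l\|_{(k)}^2/2\big]\le e^{o(NB)}.\tag{S1}$$

Indeed, $\|W\|_{(k)}$ is the supremum of $\operatorname{tr}(\Gamma^{\rm T}W)$ over $\Gamma$ of rank at most $k$ with $\|\Gamma\|_2=1$. Each such variable is sub-Gaussian with proxy $g^2/N$. A $1/N$-net of size $e^{O(kN\ln N)}=e^{o(NB)}$ gives the supremum up to a factor $1+O(1/N)$, which proves (S1).

### B. Separation of the bulk and the outliers

The enlargement argument below follows the idea of Borell and Ledoux, as used in [9].

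Write $W^l=\hat W^l+E^l$, where $\hat W^l$ has the singular values of $W^l$ truncated at $3g$. Let $\hat h^l$ be the activity of the network with weights $\hat W$. Let $P^l$ project onto the top $k$ eigenvectors of $C^l$, and put

$$y^l=P^lh^l/\sqrt{T_l}.$$

Given $h^{l-1}$, the pre-activations of layer $l$ are independent and identically distributed. The central limit theorem and the law of large numbers give $|h^l|^2/N\to K_l$ in probability, jointly over inputs and weights. Hence, for some $\varepsilon_N\to0$, the set of networks satisfying

$$\|W^l\|\le3g,\qquad\big\langle\big||h^l|^2/N-K_l\big|\big\rangle\le\varepsilon_N\qquad(1\le l\le d)$$

has probability tending to one. Let $\mathcal A_+$ and $\mathcal A_-$ be its intersections with $\{D^d\ge D_*\}$ and $\{D^d\le D_*\}$. Each has probability at least $1/2-o(1)$. On $\mathcal A_-$, (C1) gives $D_*\ge D^d\ge\operatorname{tr}C^d/\|C^d\|\ge cN$.

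Since $NB=o(N^2)$, (C2) and (C3) show that the following hold outside a negligible event, for a large constant $M$.

- **(a)** $\|E^l\|_2^2\le MB$ for every $l$.
- **(b)** The weights lie within Euclidean distance $o(\sqrt N)$ of both $\mathcal A_+$ and $\mathcal A_-$.

**Lemma 1.** *Every network satisfying (a) and (b) has*

$$\|\hat h^l\|=O(1),\quad\|h^l-\hat h^l\|_2=O(B^{l/2}),\quad\|y^l\|_2=O(1),\quad\|(1-P^l)h^l\|=o(B^{l/2}).\tag{S2}$$

*Both $|h^l|^2/N$ and $|\hat h^l|^2/N$ tend to $K_l$ in $L^1(\omega)$. Moreover, $D^d\le(1+o(1))D_*$ and*

$$\frac{N^2K_d^2}{T_d^2}\Big(\frac1{D^d}-\frac1{D_*}\Big)=\|y^d\|_4^4+o(1).\tag{S3}$$

*Proof.* The vector $\hat h^l$ is odd and $O(1)$-Lipschitz, which gives the first bound. The second follows by induction from

$$W^lh^{l-1}-\hat W^l\hat h^{l-1}=W^l(h^{l-1}-\hat h^{l-1})+E^l\hat h^{l-1}.$$

Consequently $\|h^l\|_{(k)}=O(\sqrt k+B^{l/2})$ and $s_{k+1}(h^l)=O(1+B^{l/2}/\sqrt k)$. This proves (S2).

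Take a network $G\in\mathcal A_\pm$ as in (b). It is within $o(\sqrt N)$ of $\hat W$, and both networks have bounded operator norms. The same induction gives $\|\hat h^l-h_G^l\|_2=o(\sqrt N)$. Activities are bounded by one, so the $L^1$ statements follow. In particular, $\operatorname{tr}C^d=NK_d+o(N)$.

By Mirsky's inequality, the $\ell^2$ distance between two sequences of singular values is at most the $\|\cdot\|_2$ distance of the operators. Hence $\|\hat h^d\|_4^4=\|h_G^d\|_4^4+o(N)$. Using both $\mathcal A_+$ and $\mathcal A_-$ yields

$$\|\hat h^d\|_4^4=N^2K_d^2/D_*+o(N).$$

Let $s_j,\hat s_j$ be the singular values of $h^d,\hat h^d$, and set $e_j=s_j-\hat s_j$. Then $\sum e_j^2=O(B^d)$, so $\sum|e_j|=o(N)$. The inequality $s_j^4\ge\hat s_j^4-C|e_j|$ gives $D^d\le(1+o(1))D_*$.

For $j>k$ we have $e_j^2=o(B^d)$ uniformly, and $|s_j^4-\hat s_j^4|\le C(|e_j|+e_j^4)$. Also $\sum_{j\le k}\hat s_j^4=O(k)$. Thus

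$$\operatorname{tr}[(C^d)^2]=N^2K_d^2/D_*+T_d^2\|y^d\|_4^4+o(N+B^{2d}).$$

Since $N=O(B^{2d})$, this gives (S3). ∎

For $B$ defined by Eq. (3), the event $D^d\le D$ says exactly that the left side of (S3) is at least one.

*Proof of Theorem 4.* Otherwise, along a subsequence, the probability equals $e^{-Nb}$ with $b=o(N^{1/d})$. Choose an admissible $B$ with $b=o(B)$. Lemma 1 makes the event negligible, a contradiction. ∎

### C. Iteration of the outliers across layers

The next lemma shows that a layer beyond the first cannot exploit its nonlinearity to exceed the mean-field gain $\kappa_l$.

**Lemma 2.** *Outside a negligible event, for $2\le l\le d$,*

$$\|y^l\|_2^2+\|y^l-A^ly^{l-1}\|^2\le\|A^ly^{l-1}\|_2^2+o(1).\tag{S4}$$

*Proof.* Assume (a) and (b). We drop the index $l$ from $W,E,\kappa$, and the index $l-1$ from $h,\hat h,P$. Put

$$z=W\hat h,\qquad a=WPh,\qquad f_i(t)=\langle\phi(z_i+t)\rangle .$$

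*Step 1: isolating the signal.* Let $\delta=(1-P)(h-\hat h)$. By (S2), $\|\delta\|_2=O(B^{(l-1)/2})$ and $\|\delta\|=o(B^{(l-1)/2})$. Since $Wh-z-a=W\delta-WP\hat h$,

$$\|h^l-\phi(z+a)\|_2\le3g\|\delta\|_2+\|E\|_2\|\delta\|+O(\sqrt{kB})=o(B^{l/2}).$$

*Step 2: averaging the background.* Fix a unit vector $u$. For $\zeta$ in the range of $P$, consider

$$u\cdot[\phi(z(\omega)+W\zeta)-f(W\zeta)],$$

where $f$ applies $f_i$ to coordinate $i$. This function has input mean zero and is $O(\sqrt B)$-Lipschitz in both $\omega$ and $\zeta$.

The ball $|\zeta|\le\sqrt N$ has a $1$-net of size at most $(3\sqrt N)^k$. By (C1), the supremum of the absolute value over this ball has mean square $O(Bk^2)$. We may therefore substitute $\zeta=Ph(\omega)$. As $u$ was arbitrary, $\|\phi(z+a)-f(a)\|^2=O(Bk^2)$, and so

$$\|\phi(z+a)-f(a)\|_{(k)}^2=O(Bk^3)=o(B^l).$$

*Step 3: bounding the gain.* Each $f_i$ is odd and increasing. Call neuron $i$ *bad* if $|f_i(t)|>(\kappa+\eta)|t|$ for some $t$. Condition on earlier layers for which the $L^1$ conclusion of Lemma 1 holds for $\hat h$. The rows $w_i$ of $W$ remain independent.

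For fixed $t$, the quantity $f_i'(t)=\langle\phi'(w_i\cdot\hat h+t)\rangle$ is bounded. It is $O(1)$-Lipschitz in $w_i$, because $\|\hat h\|=O(1)$. By the central limit theorem, its mean over $w_i$ is

$$\mathbb E\,\phi'(\sqrt{\Delta_l}Z+t)+o(1)\le\kappa+o(1).$$

The inequality holds because $\phi'$ is even and decreasing on $[0,\infty)$. By (C3), $f_i'(t)>\kappa+\eta/2$ has probability at most $Ce^{-c(\eta)N}$.

Only $|t|\le1/\kappa$ matters, and $|f_i''|\le1$, so a finite grid of values of $t$ suffices. The probability of more than $B^{3/2}$ bad neurons is thus at most $(C_\eta Ne^{-c(\eta)N})^{B^{3/2}}$. This is negligible, and it remains so if $\eta\to0$ slowly enough.

*Step 4: conclusion.* Set $\bar h_i=0$ for bad neurons and $\bar h_i=\kappa f_i(a_i)/(\kappa+\eta)$ otherwise. Then

$$\|f(a)-\bar h\|_2^2\le B^{3/2}+\eta^2\|a\|_2^2=o(B^l).$$

With Steps 1 and 2, this gives $\|h^l-\bar h\|_{(k)}=o(B^{l/2})$. At every input, $\bar h_i$ lies between $0$ and $\kappa a_i$. Therefore

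$$\|\bar h\|_2^2+\|\bar h-\kappa a\|_2^2\le\|\kappa a\|_2^2 .$$

Divide by $T_l$. Since $\kappa a/\sqrt{T_l}=A^ly^{l-1}$ and $\|y^l\|_2=\|h^l\|_{(k)}/\sqrt{T_l}$, the last bound in (S2) gives (S4). ∎

## II. Large deviations of a single neuron

The preceding argument fails in the first layer. There, order $B$ strongly modified neurons are affordable, and they can produce the entire outlier. We must compare their cost with that of weakly modified neurons.

For one row $w$ of $W^1$ and a unit vector $F\in L^2$, define

$$Y=\frac{\phi(w\cdot x)}{\sqrt{\chi_1}},\qquad Y^\circ=\frac{\kappa_1\,w\cdot x}{\sqrt{\chi_1}},\qquad X=\langle FY\rangle,\qquad X^\circ=\langle FY^\circ\rangle .$$

Both $X$ and $X^\circ$ are odd in $w$, and $|X|\le\chi_1^{-1/2}$. The vector $e=\langle xF\rangle$ has $|e|^2\le\|\Lambda\|$, so $X^\circ$ is sub-Gaussian with proxy $(1+o(1))/N$.

Let $\Psi(t)=\ln\cosh t$ for binary weights with $d\ge2$, and $\Psi(t)=t^2/(2\gamma)$ in all other cases. The *exceptional case* is a single binary layer with $g\ge g_c$, where $g_c$ is constructed below.

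### A. Weakly modified neurons

**Lemma 3.** *For each $L>0$ there is $\tau>0$ such that, for large $N$, all $F$ and all $0<t\le\tau$,*

$$\mathbb P(|X-X^\circ|\ge t)\le6e^{-LNt^2}.$$

*Proof.* Write $\mathbb P(X-X^\circ\ge t)=e^{1-Nr}$, so that $r\ge1/N$. By symmetry, it suffices to show $r\ge Lt^2$. We may assume $r\le L\tau^2$. Let $\nu$ be the law of $w$ conditioned on this event.

Separate the first Hermite component:

$$\phi(w\cdot x)=\kappa(w)\,w\cdot x+\psi_w,\qquad\kappa(w)=\langle\phi'(w\cdot x)\rangle .$$

The remainder contains only degrees at least three. Hence $|\langle\psi_w\psi_{w'}\rangle|\le|\rho|^3$, where $\rho$ is the correlation coefficient of $w\cdot x$ and $w'\cdot x$.

For independent rows under $\mathbb P$, each of $w\cdot e$, $\kappa(w)-\mathbb E\kappa(w)$ and $\rho$ exceeds $s$ in absolute value with probability at most $Ce^{-cNs^2}$. For binary weights, $\kappa(w)=\kappa_1$ and the other two bounds are Hoeffding's inequality. For continuous weights, use (C1) and the fact that $w^{\rm T}\Lambda w\ge\Delta_1/2$ except with probability $e^{-cN}$. Also $\mathbb E\kappa(w)\to\kappa_1$.

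Conditioning multiplies these tail bounds by at most $e^{2Nr}$. All three variables therefore have $L^3(\nu\otimes\nu)$ norm $O(\sqrt r)$. It follows that

$$\sqrt{\chi_1}\,t\le\mathbb E_\nu[(\kappa(w)-\kappa_1)\,w\cdot e]+\big(\mathbb E_{\nu\otimes\nu}|\rho|^3\big)^{1/2}\le C\sqrt r\,\big(\sqrt r+r^{1/4}+o(1)\big).$$

For small $\tau$ and large $N$, the right side is at most $\sqrt{\chi_1r/L}$. ∎

### B. Strongly modified neurons

**Lemma 4.** *Suppose that, along a subsequence and for some unit vectors $F=F_N$, we have $t_N\to t>0$ and $-N^{-1}\ln\mathbb P(X\ge t_N)\to r<\infty$. Then $r\ge\Psi(t)$. Outside the exceptional case, $r>\Psi(t)$.*

*Proof.* We first pass to a law with concentrated overlaps, in the spirit of the pinning lemmas [14]. Put $\tilde w=\Lambda^{1/2}w$ and condition on $X\ge t_N$. At the cost of a constant factor in probability, restrict further to $|\tilde w|\le r_0$ for a large constant $r_0$, and to $|\tilde w|^2$ in an interval of length $\delta$.

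Suppose the current law has variance greater than $\delta$ in a unit direction $u$. Split it into two equal halves at the median of $u\cdot\tilde w$, dividing an atom if necessary. Their means $\mu_\pm$ satisfy

$$u\cdot(\mu_+-\mu_-)/2=\mathbb E|u\cdot\tilde w-\text{median}|\ge\delta/(2r_0).$$

Passing to one of the halves therefore raises $|\mathbb E\tilde w|^2$ by at least $\delta^2/(4r_0^2)$, and it at most doubles the density. After at most $4r_0^4/\delta^2$ steps, the covariance has norm at most $\delta$. Two independent samples then satisfy $\operatorname{Var}(\tilde w\cdot\tilde w')\le2\delta r_0^2$.

Let $\delta\to0$ slowly and take a further subsequence. We obtain laws $\nu$ supported on $\{X\ge t_N\}$, with $\mathrm{KL}(\nu\|\mathbb P)\le Nr+o(N)$, and numbers $p,v\ge0$ such that

$$|\mathbb E_\nu\tilde w|^2\to p,\qquad|\tilde w|^2\to p+v,\qquad\tilde w\cdot\tilde w'\to p\quad\text{in probability}.$$

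By the Cauchy–Schwarz inequality,

$$\chi_1t^2\le\lim\big\langle[\mathbb E_\nu\phi(w\cdot x)]^2\big\rangle=\mathbb E_Z\big[\mathbb E_{Z'}\phi(\sqrt pZ+\sqrt vZ')\big]^2,\tag{S5}$$

where $Z,Z'$ are independent standard normals. In particular, $p>0$.

#### 1. Binary weights

Here $p+v=g^2$. Write $p=g^2m^2$. The function

$$H(\rho)=2I(\sqrt\rho)=\sum_{j\ge1}\frac{\rho^j}{j(2j-1)}=\rho+\frac{\rho^2}6+\frac{\rho^3}{15}+\cdots$$

is convex. Subadditivity of entropy, Jensen's inequality and (S5) give

$$r\ge I(m),\qquad t^2\le\xi(m^2)/\chi_1.\tag{S6}$$

For $d=1$, this proves $r\ge t^2/(2\gamma)$.

To locate the transition, insert the formula $\phi'(z)=\int_0^\infty s\cos(sz)\,ds/\sinh(\pi s/2)$ into the Hermite expansion of $\xi$. This gives

$$\frac{\xi(\rho)}{\chi_1}=\sum_{n\ \mathrm{odd}}\frac{\mu_{n-1}^2}{n!}\rho^n,$$

where $\mu_j$ is the $j$th moment of the probability density proportional to $se^{-s^2/2}/\sinh(\pi s/2g)$ on $(0,\infty)$.

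For $g'>g$, the ratio of the density at $g'$ to the density at $g$ is strictly increasing in $s$. Thus $\xi(\rho)/\chi_1$ is strictly increasing in $g$ for every $\rho\in(0,1]$. Its limit as $g\to\infty$ is $\arcsin\rho$.

We have $\xi(\rho)/\chi_1\le\rho+(K_1/\chi_1-1)\rho^3$, and $K_1/\chi_1\to1$ as $g\to0$. The supremum in Eq. (4) therefore equals one for small $g$. It exceeds one for large $g$, since $\pi/2>2\ln2$. Monotonicity and continuity now give the critical gain $g_c$ of Theorem 1. For $g<g_c$, strict monotonicity gives $\xi(m^2)/\chi_1<2I(m)$, so $r>t^2/2$.

For $d\ge2$, by (S6) it suffices to prove

$$G(\rho):=2\ln\cosh\sqrt{\arcsin\rho}<H(\rho),\qquad0<\rho\le1 .$$

For $\rho\le0.8$, we have $G(\rho)\le\arcsin\rho\le\rho+\rho^3/4<H(\rho)$. Both $G$ and $H$ are increasing, so three evaluations cover the remaining range:

$$G(0.9)<0.96<H(0.8),\qquad G(0.97)<1.12<H(0.9),\qquad G(1)<1.28<H(0.97).$$

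#### 2. Continuous weights

Let $\nu_0$ be $\nu$ shifted to have mean zero. Then

$$\mathrm{KL}(\nu\|\mathbb P)=\frac N{2g^2}|\mathbb E_\nu w|^2+\mathrm{KL}(\nu_0\|\mathbb P).$$

For $\theta<1$, convexity in each eigenvalue of $\Lambda$ gives

$$\ln\mathbb E\exp\frac{\theta N|\tilde w|^2}{2g^2\|\Lambda\|}\le-\frac{\operatorname{tr}\Lambda}{2\|\Lambda\|}\ln(1-\theta).$$

The variational formula for relative entropy yields $2g^2\lambda r\ge p+\theta v+\Delta_1\ln(1-\theta)$. Since $r$ is finite, $v>0$. Optimizing over $\theta$ gives

$$2g^2\lambda r\ge J:=p+v-\Delta_1+\Delta_1\ln(\Delta_1/v).$$

The logistic distribution is a scale mixture of centered Gaussians [15]. Equivalently, $\phi(z)=\mathbb E\operatorname{sgn}(z+\sqrt VZ)$ for a positive random variable $V$ independent of $Z$. Hence $\kappa_1=\mathbb E\sqrt{2/[\pi(\Delta_1+V)]}$. Apply Minkowski's inequality and the arcsine formula for Gaussian signs to (S5):

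$$\sqrt{\chi_1}\,t\le\mathbb E\sqrt{\frac2\pi\arcsin\frac p{p+v+V}} .$$

Since $\arcsin\rho<-\ln(1-\rho)$ on $(0,1)$,

$$\arcsin\frac p{p+v+V}<\ln\frac{p+v+V}{\Delta_1+V}+\ln\frac{\Delta_1+V}{v+V}\le\frac J{\Delta_1+V}.$$

The last step uses $\ln s\le s-1$ for the first term and the log-sum inequality for the second. Therefore $\chi_1t^2<\kappa_1^2J\le2\chi_1r$. ∎

### C. An exponential moment

Let $\Pi$ be a fixed orthogonal projection in $L^2$ of rank at most $k$, and put $t_w=\|\Pi Y\|$. Given $\epsilon\in(0,1)$, call $w$ *regular* if

$$t_w\le\epsilon\qquad\text{and}\qquad\|\Pi(Y-Y^\circ)\|\le\epsilon t_w .$$

**Lemma 5.** *Outside the exceptional case there is $c_\epsilon>0$ such that, for every fixed $\eta\in(0,1)$ and uniformly in $\Pi$,*

$$\mathbb E\exp\Big(N\big[(1-\eta)\Psi(t_w)+c_\epsilon t_w^2\,1_{\{w\text{ irregular}\}}\big]\Big)\le e^{o(B)}.$$

*In the exceptional case the same bound holds with $c_\epsilon=0$.*

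*Proof.* The unit sphere in the range of $\Pi$ has a $1/N$-net of size $(3N)^k=e^{o(B)}$. Bounds for a single $F$ therefore transfer to projected norms at the cost of a factor $e^{o(B)}$. We claim that

$$\mathbb P(t_w\ge t)\le e^{o(B)-(1-\eta)N\Psi(t)},\qquad\mathbb P(t_w\ge t,\ w\text{ irregular})\le e^{o(B)-N[\Psi(t)+c_\epsilon t^2]},$$

the second outside the exceptional case.

For the first bound at small $t$, use the sub-Gaussian tail of $X^\circ$ at level $(1-\eta/3)t$, and Lemma 3 at level $\eta t/3$ with $L=9/\eta^2$. On the remaining compact range of $t$, use Lemma 4. Its sequential formulation makes the bound uniform in $t$ and $F$.

For the second bound, take $\tau\le\epsilon$ from Lemma 3 with $L=\epsilon^{-2}$. For $t\ge\tau$, the strict inequality in Lemma 4 and compactness give the bound with some $c_\epsilon\in(0,1/2]$, even without requiring irregularity. For $t<\tau$, the event implies $t_w\ge\tau$ or $\|\Pi(Y-Y^\circ)\|\ge\epsilon t$. The former was just bounded, and the latter has probability at most $e^{o(B)-Nt^2}$.

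Finally, sum over $O(N)$ intervals of length $1/N$ covering $[0,\chi_1^{-1/2}]$. ∎

## III. Proof of Theorem 1

### A. Decoupling the first layer

The leading eigenfunctions of the first layer depend on all of its rows. We approximate them using a small fraction of the rows, by Maurey's sampling method [13].

For $\mathcal S\subset\{1,\dots,N\}$ and an $N\times k$ matrix $U$, let $\Pi$ project onto the span of the $k$ functions $U^{\rm T}1_{\mathcal S}h^1$. Define

$$\tilde y=1_{\mathcal S^c}\Pi h^1/\sqrt{T_1},$$

where $\Pi$ acts on each coordinate function. This operator has rank at most $k$.

**Lemma 6.** *There is a deterministic family of $e^{o(NB)}$ pairs $(\mathcal S,U)$ with the following property. Whenever (a) and (b) hold, some pair gives $\|\tilde y-y^1\|=o(1)$ and $\|\tilde y\|_2=O(1)$.*

*Proof.* Let the columns of $U$ be the top $k$ eigenvectors of $C^1$. Include each index in $\mathcal S$ independently with probability $1/k$. Then

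$$\mathbb E_{\mathcal S}\|U^{\rm T}h^1-kU^{\rm T}1_{\mathcal S}h^1\|_2^2\le k^2,\qquad\mathbb E_{\mathcal S}\|1_{\mathcal S}P^1h^1\|_2^2=O(B/k).$$

Some $\mathcal S$ satisfies both bounds up to a factor three. Round the entries of $U$ to multiples of $N^{-2}$. This changes $kU^{\rm T}1_{\mathcal S}h^1$ by $o(1)$ and leaves at most $2^N(3N^2)^{Nk}$ possible pairs.

For the resulting projection, $\|(1-\Pi)P^1h^1\|_2=O(k)$. Now apply (S2) to

$$h^1-\sqrt{T_1}\,\tilde y=1_{\mathcal S}h^1+1_{\mathcal S^c}(1-\Pi)h^1$$

to obtain the first assertion. The second follows from $\|\Pi h^1\|_2\le\|h^1\|_{(k)}$. ∎

For this pair, interpolation gives $\|\tilde y-y^1\|_4=o(1)$. If $d\ge2$, we also have $\|A^2(\tilde y-y^1)\|_2\le\|A^2\|_{(2k)}\|\tilde y-y^1\|=o(1)$. We may therefore replace $y^1$ by $\tilde y$ in (S3) and (S4).

### B. Upper bound on the probability

For a fixed pair, let $t_j=\sqrt B\|\tilde y_j\|$ for $j\notin\mathcal S$. This is the quantity $t_w$ of row $j$. Define

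$$\mathcal R=\frac1B\sum_{j\notin\mathcal S,\ j\text{ irregular}}t_j^2,\qquad\mathcal C=\begin{cases}\|\tilde y\|_2^2/(2\gamma),&d=1,\\[2pt]\|A^2\tilde y\|_2+\frac12\sum_{l=3}^d\|A^l\|_{(k)}^2,&d\ge2.\end{cases}$$

We claim that, for each $\eta\in(0,1)$,

$$\mathbb E\exp\big(NB[(1-\eta)\mathcal C+c_\epsilon\mathcal R]\big)\le e^{o(NB)}.\tag{S7}$$

Given the rows in $\mathcal S$, the projection $\Pi$ is fixed and the other rows are independent. For $d=1$, (S7) is thus a product of the bounds in Lemma 5.

For $d\ge2$, the layers $l\ge3$ are handled by (S1). Represent $\sqrt B\tilde y_j$ by a vector $X_j\in\mathbb R^k$ of length $t_j$. Then

$$NB\|A^2\tilde y\|_2=\sup_\Gamma\frac Ng\sum_{i,j}W^2_{ij}\,\Gamma_i\cdot X_j,$$

where $\Gamma_i\in\mathbb R^k$ and $\sum_i|\Gamma_i|^2=1$. In this case $\Psi$ is the log-moment generating function of $\sqrt NW^2_{ij}/g$. For fixed $\Gamma$ and $0<\theta\le1$, averaging over the second layer gives the log-moment generating function

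$$\sum_{i,j}\Psi(\theta\sqrt N\,\Gamma_i\cdot X_j)\le N\sum_j\Psi(\theta t_j)\le\theta N\sum_j\Psi(t_j).$$

We used the concavity of $s\mapsto\Psi(\sqrt s)$ and then the convexity of $\Psi$. Take a $1/N$-net of size $e^{o(NB)}$ for $\Gamma$, with $\theta=1-\eta/2$. Averaging over the first layer with Lemma 5 proves (S7).

Apply Markov's inequality and a union bound over pairs, and let $\eta\downarrow0$. For every fixed $\alpha>0$,

$$\mathbb P(\mathcal C+c_\epsilon\mathcal R\ge\alpha\text{ for some pair})\le e^{-(\alpha-o(1))NB}.\tag{S8}$$

Now suppose $D^d\le D$, discard the negligible events, and choose the pair of Lemma 6. By (S3), $\|y^d\|_2\ge\|y^d\|_4\ge1-o(1)$. For $d=1$, the same holds for $\tilde y$, so $\mathcal C\ge1/(2\gamma)-o(1)$. For $d\ge2$, iterating (S4) gives

$$1-o(1)\le\|A^2\tilde y\|_2^2\prod_{l=3}^d\|A^l\|_{(k)}^2 .$$

Counting $\|A^2\tilde y\|_2$ twice, the right side is a product of $d$ numbers with sum $2\mathcal C$. The arithmetic–geometric mean inequality shows that, in every case,

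$$\mathcal C\ge d/(2\gamma)-o(1).\tag{S9}$$

Together with (S8), this proves the upper bound on the probability.

### C. Lower bound on the probability

Fix $\epsilon>0$ and put $s=(1+\epsilon)g\sqrt B$.

**Lemma 7.** *Let $u^0$ be a leading unit eigenvector of $\Lambda$, and let $u^1,\dots,u^d$ have entries $\pm N^{-1/2}$. Suppose (a) and (b) hold, and $\|W^l-su^l(u^{l-1})^{\rm T}\|=O(1)$ for every $l$. Then $D^d\le D$ for large $N$.*

*Proof.* Let $\Phi^l=\operatorname{diag}[1-(h^l_i)^2]$. Gaussian integration by parts gives

$$\begin{aligned}\langle(u^0\cdot\omega)(u^d\cdot h^d)\rangle&=\|\Lambda\|^{1/2}\big\langle(u^d)^{\rm T}\Phi^dW^d\cdots\Phi^1W^1u^0\big\rangle\\&=\|\Lambda\|^{1/2}s^d\Big\langle\prod_l\big(1-|h^l|^2/N\big)\Big\rangle+O(s^{d-1}).\end{aligned}$$

By Lemma 1, the last average tends to $\prod_l\kappa_l$. Hence $\|y^d\|\ge(1+\epsilon)^d-o(1)$, and (S3) applies. ∎

Take $u^l=(1,\dots,1)/\sqrt N$ for $l\ge1$, and also for $l=0$ in the binary case. Let $\mathbb Q$ have independent entries, shifted Gaussians or biased signs, with $\mathbb E_{\mathbb Q}W^l=su^l(u^{l-1})^{\rm T}$. The bias of each sign is $s/(g\sqrt N)=o(1)$. In both cases,

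$$\mathrm{KL}(\mathbb Q\|\mathbb P)=[(1+\epsilon)^2+o(1)]\,dNB/2 .$$

Under $\mathbb Q$, the centered matrices have norm $O(1)$ with probability tending to one [13]. By (C4), this event has $\mathbb P$-probability at least $\exp(-[(1+\epsilon)^2+o(1)]dNB/2)$. For small $\epsilon$, removing a negligible event does not affect the bound. Lemma 7 and $\epsilon\downarrow0$ prove Eq. (5) when $\gamma=1$.

For a single binary layer, fix $m\in(0,1]$ and let $n=\lceil(1+\epsilon)T_1/\xi(m^2)\rceil=o(N)$. Give the signs in the first $n$ rows mean $m$. This costs relative entropy $nNI(m)$. By Hoeffding's inequality, all overlaps between distinct rows among them are $m^2+o(1)$ with probability tending to one. On this event,

$$\|C^1\|\ge(1-o(1))\,n\,\xi(m^2)\ge(1+\epsilon-o(1))T_1 .$$

Apply (C4) and (S3), optimize over $m$, and let $\epsilon\downarrow0$. This gives the cost $NB/(2\gamma)$ and completes the proof of Eq. (5).

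The bound for arbitrary ensembles follows from (C4). It is attained by $\mathbb Q=\mathbb P(\,\cdot\mid D^d\le D)$. ∎

## IV. Proof of Theorem 2

All statements in this section hold with conditional probability tending to one. Combining Eq. (5) with (S1) and (S8) gives

$$\sum_{l=1}^d\|A^l\|_{(k)}^2\le d/\gamma+o(1),\qquad\mathcal C+c_\epsilon\mathcal R\le d/(2\gamma)+o(1).\tag{S10}$$

### A. Weak correlations

Here $\gamma=1$ and $c_\epsilon>0$. By (S9), $\mathcal R=o(1)$ for each fixed $\epsilon$, and hence also when $\epsilon\to0$ slowly enough.

Let $\mathcal J$ be the set of regular rows outside $\mathcal S$. Put $y^0=\Pi x/\sqrt\lambda$, which has rank at most $k$ and norm at most $1+o(1)$. Redefine $y^1=1_{\mathcal J}\tilde y$. This differs from $\tilde y$ by $\sqrt{\mathcal R}$ in the norm $\|\cdot\|_2$, so (S3) and (S4) still hold. Regularity gives

$$\|y^1-1_{\mathcal J}A^1y^0\|_2\le\epsilon\|\tilde y\|_2=o(1).\tag{S11}$$

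With (S4), we obtain for every $l\ge1$

$$\|y^l\|\le\|y^l\|_2\le\|A^ly^{l-1}\|_2+o(1)\le\|A^l\|_{(k)}\|y^{l-1}\|+o(1).$$

By (S10), $\prod_l\|A^l\|_{(k)}\le1+o(1)$. On the other hand, $\|y^d\|^2\|y^d\|_2^2\ge\|y^d\|_4^4\ge1-o(1)$. All of these inequalities, including the arithmetic–geometric mean inequality, are therefore asymptotically tight. Thus $\|A^l\|_{(k)}$, $\|y^l\|$, $\|y^l\|_2$ and $\|A^ly^{l-1}\|_2$ all tend to one.

Each $y^l$ with $l\ge1$ is consequently within $o(1)$ of rank one. Let $u^l$ be its leading left singular vector. With (S2), this proves the statement about $C^l$.

For $l\ge2$, (S4) now gives $\|y^l-A^ly^{l-1}\|\to0$. Choosing signs successively, we get $A^lu^{l-1}=u^l+o(1)$. Since $\|A^l\|_{(k)}\to1$, the second singular value of $A^l$ tends to zero. Hence $\|A^l-u^l(u^{l-1})^{\rm T}\|\to0$.

For $l=1$, the vector $u^1$ is supported on $\mathcal J$. By (S11), $v=(A^1)^{\rm T}u^1$ satisfies $v^{\rm T}\Lambda v\ge\lambda-o(1)$, while $|v|\le1+o(1)$. Thus $|v|\to1$, and the same argument applies with $u^0=v/|v|$.

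Finally, $\|y^l\|\,|u^l_i|\le\|y^l_i\|$. For $l=1$, the right side is at most $\epsilon/\sqrt B$ by regularity. For $l\ge2$, it is at most $\sqrt{C^l_{ii}/T_l}\le T_l^{-1/2}$. Both bounds are $o(B^{-1/2})$, which proves (i).

### B. Assemblies in a single binary layer

By (S10), $\|\tilde y\|_2\le1+o(1)$, whereas $\|\tilde y\|_4\ge1-o(1)$. Hence $\|C^1\|\ge(1-o(1))\chi_1B$. The first bound in (S10) gives $\|R\|\le(1+o(1))B/\gamma$.

We have $C^1_{ij}=\xi(R_{ij})$, so $|C^1_{ij}-\chi_1R_{ij}|\le|R_{ij}|^3$. The norm of a symmetric matrix is at most its largest absolute row sum. Therefore some $i$ satisfies

$$\sum_j|R_{ij}|^3\ge[\chi_1(1-1/\gamma)-o(1)]B .$$

Also $\sum_jR_{ij}^2\le\|R\|R_{ii}\le B$ for large $N$. Entries with $|R_{ij}|<c$ thus contribute at most $cB$ to the sum of cubes, and every other entry contributes at most one. Taking $c=\chi_1(1-1/\gamma)/3$ proves (ii). ∎

## V. Networks modified by a Hebbian update

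We prove Theorem 3. Put $u^l=\sigma^l/\sqrt N$, so that Eq. (8) reads $W^l=G^l+su^l(u^{l-1})^{\rm T}$.

With probability tending to one, $G$ satisfies (b) and $\|G^l\|\le3g$ for all $l$. The update has Frobenius norm $s=O(\sqrt B)=o(\sqrt N)$ in each layer. Thus $W$ satisfies (a) and (b), after enlarging the bounds there. Lemma 7 is deterministic, so it applies even though the $u^l$ depend on $G$. Hence $D^d\le D$.

There are at most $2^{dN}$ possible sign patterns. The law $\mathbb Q$ is dominated by the sum of the corresponding shifts of $\mathbb P$, and so

$$\frac{d\mathbb Q}{d\mathbb P}\le\sum_\sigma\exp\Big(\frac N{g^2}\sum_l\big[s\,(u^l)^{\rm T}W^lu^{l-1}-s^2/2\big]\Big)\le2^{dN}\exp\Big(\frac N{2g^2}\sum_l\|W^l\|^2\Big).$$

Take logarithms and average under $\mathbb Q$, using $\|W^l\|\le s+\|G^l\|$ and $\mathbb E\|G^l\|^2=O(1)$. This gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le[(1+\epsilon)^2+o(1)]\,dNB/2$. ∎
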